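\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\title[Risk aversion and cuts in the weight space]{Sharp Risk-Aversion Thresholds for Cutting Planes in the Weight Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A decision maker inspects a weighted analytic center and reports the gradient of her utility function there. When does this report alone justify a cut in the simplex of weights? We answer the question for utilities whose relative risk aversion lies in an interval $[\alpha,\beta]$. For expected utilities of nonnegative linear payoffs, a safe cut rule exists if and only if $\beta\le2$. The natural cut of Karimi, Moazeni and Tun\c{c}el is then safe; among smooth increasing utilities, this was known only for Cobb--Douglas preferences. For additive utilities, a safe rule exists if and only if $\sqrt\beta-\sqrt\alpha\le2$. In this case a logarithmic cut is safe, because it comes from a monotone operator. Both cuts give algorithms that find an $\epsilon$-optimal solution with $k$ weights after $O(k\ln(k/\epsilon))$ centers, with no condition number and no other access to the feasible set. We prove a matching lower bound for small $\epsilon$.
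\end{abstract}
\maketitle

\section{Introduction}\label{intro}

In many optimization problems, one party knows the constraints and another knows the preferences. A vector of weights is a convenient interface between them. The first party maximizes $\sum_jw_j\ln s_j$ over the feasible set. The decision maker (DM) examines the resulting \emph{weighted center} $s(w)$, and her reaction is used to revise $w$. The following approaches to an implicitly known utility function $U$ are the closest to ours.

\begin{itemize}
\item \textbf{Cuts in the outcome space:} a gradient of $U$ rules out a half-space of outcomes \cite{MT,LS}. With centers of gravity this converges geometrically \cite{Levin,Newman}, but the method works with the feasible set itself.
\item \textbf{Reweighting:} in Kelly's decomposition of network utility maximization \cite{Kelly}, the network computes weighted centers and the users supply the weights. Akhil and Sundaresan \cite{AS} prove that an averaged iteration of this kind converges for strictly concave additive utilities. Their theorem is asymptotic.
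\item \textbf{Cuts in the weight space:} Karimi, Moazeni and Tun\c{c}el \cite{KMT} treat uncertain linear programs by shrinking the simplex of weights, with one cut for each answer of the DM. Here $s$ is either the slack vector $b-Ax$ or a short vector of \emph{driving factors}.
\end{itemize}

\subsection{A gap in the weight-space approach}
Two cuts appear in \cite[Section 4.2]{KMT}. The first, which we call the \emph{natural cut}, has normal $(s_j\partial_jU(s)/w_j)_j$ and does not involve the constraints. It is proved valid for functions that are non-decreasing under affine scaling (NDAS), and it fails for a certain piecewise linear utility \cite[Proposition 4.2 and Example C.1]{KMT}. The authors therefore pass to a second cut, which is valid for all concave utilities. That cut requires the matrix $A$ and uses one weight for every inequality.

Thus the simple cut is available for a very small class (see Proposition \ref{ndas}), while the general cut gives up the separation between constraints and preferences. This suggests a question that we have not found in the literature:

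\begin{quote}
\emph{For which preferences can the weight simplex be cut safely, by any rule at all, without looking at the constraints?}
\end{quote}

\subsection{Contributions and overview}
The answer is governed by the relative risk aversion $-tu''(t)/u'(t)$. Table \ref{tab} summarizes it. All the conditions in the first two rows are necessary and sufficient.

\begin{table}[ht]
\caption{Utilities with relative risk aversion in $[\alpha,\beta]$, and $k$ weights.}\label{tab}
\begin{tabular}{l|c|c}
 & \textbf{Expected utility} & \textbf{Additive utility}\\ \hline
Natural cut is safe & $\beta\le2$ & $\beta\le2$\\
Some rule is safe & $\beta\le2$ & $\sqrt\beta-\sqrt\alpha\le2$\\
A rule attaining this & natural & logarithmic\\
Centers for accuracy $\epsilon$ & $\lceil2.2(k-1)\ln(1/\epsilon)\rceil$ & $O(k\ln(k(1+\beta)/\epsilon))$
\end{tabular}
\end{table}

In particular, the logarithmic cut covers every additive power utility, however risk averse. Beyond the thresholds, even the first cut through the center of the simplex can lose all optimal weights. The iteration bounds in \cite[Section 4.4]{KMT} assume that the acceptable weights contain a ball of a given radius. Ours need no such assumption and do not depend on the feasible set. For polynomially small $\epsilon$ and $\alpha=0$, they are optimal among all deterministic algorithms that see the feasible set only through its weighted centers.

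Two of our conditions have relatives elsewhere. The natural cut is controlled by quasi-convexity of $U$ in the reciprocals $1/s_j$. Yu \cite{Yu} uses a matrix form of convexity in the reciprocals to prove monotonicity of multiplicative algorithms for optimal design. The curve $\sqrt\beta-\sqrt\alpha=2$ is implicit in the Mityushin--Polterovich criterion for the law of demand \cite{MP}. For additive utilities, that criterion bounds by $4$ the difference between an arithmetic and a harmonic mean of the risk aversions, and the largest such difference is $(\sqrt\beta-\sqrt\alpha)^2$. The law of demand concerns a different map, and only budget simplices. It holds for expected utilities whenever $\beta-\alpha\le4$ \cite{Quah}, whereas our threshold for them is $\beta=2$.

Section \ref{form} gives the model and the main theorem. Section \ref{safe} proves that the two cuts are safe, and Section \ref{imp} proves that no rule does better. Section \ref{alg} contains the algorithms and the lower bound, and Section \ref{con} concludes.

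\section{Formulation, notation, and the main theorem}\label{form}

Let $k\ge2$, let $e$ be the vector of ones, and let $W:=\{w\in\R^k:w>0,\ e^\top w=1\}$. Products, quotients, powers and logarithms of vectors are taken entrywise.

A \emph{feasible set} is a compact convex set $K\subset\R^k_+$ such that $K_{++}:=K\cap\R^k_{++}$ is nonempty. It is a \emph{slack polytope} if it is the intersection of $\R^k_+$ with an affine subspace. These are the sets $\{b-Ax:Ax\le b\}$ of \cite{KMT}. Sets of driving factors are general polytopes.

For $w\in W$, the center $s(w)$ is the unique maximizer of $w^\top\ln s$ on $K_{++}$. Put $y(w):=w/s(w)$. The center is characterized by the optimality condition
\begin{equation}\label{opt}
y(w)^\top s'\le1=y(w)^\top s(w)\qquad\forall s'\in K.
\end{equation}

A \emph{utility function} is a $C^1$ quasi-concave function $U:\R^k_{++}\to\R$ with $\nabla U>0$. Its \emph{elasticity vector} is
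\[
p(s):=\frac{s\,\nabla U(s)}{s^\top\nabla U(s)}\in W .
\]
This vector depends only on the DM's marginal rates of substitution at $s$. For $0\le\epsilon<1$, a point $s\in K_{++}$ is \emph{$\epsilon$-optimal} if $U(s)\ge U((1-\epsilon)s')$ for all $s'\in K_{++}$. A weight vector is \emph{optimal} if its center maximizes $U$ on $K_{++}$.

\begin{lemma}\label{basic}
Let $U$ be a utility function.
\begin{enumerate}
\item[(a)] If $U(z)\ge U(s)$, then $p(s)^\top(z/s)\ge1$. If the first inequality is strict, so is the second.
\item[(b)] If $s^*$ maximizes $U$ on $K_{++}$, then $p(s^*)$ is an optimal weight vector, with center $s^*$.
\item[(c)] If $(1-\epsilon)\,p(s(w))\le w$, then $s(w)$ is $\epsilon$-optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim of (a) is the gradient inequality $\nabla U(s)^\top(z-s)\ge0$ for quasi-concave functions. For the second claim, apply the first to $\lambda z$ with $\lambda<1$ close to $1$. In (b), the first-order condition at $s^*$ is \eqref{opt} for $w=p(s^*)$. In (c), put $s=s(w)$. For $s'\in K_{++}$ we have $p(s)^\top((1-\epsilon)s'/s)\le y(w)^\top s'\le1$, and (a) gives $U((1-\epsilon)s')\le U(s)$.
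\end{proof}

\begin{definition}
The \emph{observation} at $w$ is $(w,s,U(s),\nabla U(s))$, where $s=s(w)$. A \emph{cut rule} assigns a vector $c\notin\R e$ to every observation with $p(s)\ne w$. The cut \emph{keeps} the vectors $v\in W$ with $c^\top(v-w)\ge0$ and \emph{discards} the others.

The rule is \emph{safe} for a class of utility functions if the following holds for every $k$, every $K$, and every $U$ in the class that has a maximizer on $K_{++}$: some optimal weight vector is kept by the cuts at all $w$.
\end{definition}

No cut is needed when $p(s)=w$, by Lemma \ref{basic}(c). We study two rules:
\[
c=p(s)/w\quad\text{(natural)},\qquad\qquad c=\ln\bigl(p(s)/w\bigr)\quad\text{(logarithmic)}.
\]

\begin{definition}
Let $\mathcal U(\alpha,\beta)$ be the set of $C^2$ functions $u:(0,\infty)\to\R$ with $u'>0$ and $\alpha\le-tu''(t)/u'(t)\le\beta$ for all $t$. The \emph{additive} class $\cA(\alpha,\beta)$ and the \emph{expected utility} class $\cE(\alpha,\beta)$ consist, respectively, of the finite sums
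\[
\sum_{j=1}^ku_j(s_j)\qquad\text{and}\qquad\sum_\ell u_\ell\bigl((r^\ell)^\top s\bigr).
\]
Here $u_j,u_\ell\in\mathcal U(\alpha,\beta)$, the vectors $r^\ell\ge0$ are nonzero, and $\sum_\ell r^\ell>0$.
\end{definition}

One may think of $\ell$ as a scenario whose probability has been absorbed into $u_\ell$. Clearly $\cA(\alpha,\beta)\subset\cE(\alpha,\beta)$.

\begin{theorem}\label{main}
Let $0\le\alpha<\beta<\infty$.
\begin{enumerate}
\item[(a)] A safe rule for $\cE(\alpha,\beta)$ exists if and only if $\beta\le2$. In that case the natural rule is safe.
\item[(b)] A safe rule for $\cA(\alpha,\beta)$ exists if and only if $\sqrt\beta-\sqrt\alpha\le2$. In that case the logarithmic rule is safe.
\end{enumerate}
Both statements remain true if only slack polytopes are admitted. If the inequality in \textup{(a)} or \textup{(b)} fails, then for every rule there are a polytope $K$ and a function $U$ in the corresponding class such that the optimal weight vector is unique and the cut at $e/k$ discards it.
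\end{theorem}

\section{Safe cuts in the weight space}\label{safe}

\subsection{The natural cut}
We first identify the utility functions covered by the earlier result. Part of the definition of an NDAS function \cite[Definition 4.1]{KMT} is that, for each $d>0$, the inequality $U(s)\le U(ds)$ holds either for all $s$ or for none.

\begin{proposition}\label{ndas}
Every NDAS utility function is an increasing function of a Cobb--Douglas product $\prod_js_j^{p_j}$.
\end{proposition}
\begin{proof}
Suppose $p(s)^\top h>0$. For small $t>0$ we have $U(s)\le U(\exp(th)s)$, and hence $U(e)\le U(\exp(th))$. So $p(e)^\top h\ge0$. This holds for all such $h$, so $p(s)=p(e)$. Therefore the gradient of $U\circ\exp$ is everywhere a positive multiple of $p(e)$.
\end{proof}

The next theorem gives the property that makes the natural cut work.

\begin{theorem}\label{char}
For a utility function $U$, the following are equivalent.
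\begin{enumerate}
\item[(i)] The function $t\mapsto U(1/t)$ is quasi-convex on $\R^k_{++}$.
\item[(ii)] For all $z,s'>0$, if $p(s')^\top(s'/z)\le1$, then $U(z)\ge U(s')$.
\item[(iii)] For every $K$ and $w$, the natural cut at $w$ keeps $p(s')$ for every $s'\in K_{++}$ with $U(s')\ge U(s(w))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Leftrightarrow$(ii). The function $V(t):=-U(1/t)$ has positive gradient, and its elasticity vector at $1/s$ is $p(s)$. Condition (i) says that $V$ is quasi-concave. Condition (ii) says that $V(t)>V(t')$ implies $\nabla V(t')^\top(t-t')>0$. So (i) implies (ii) by Lemma \ref{basic}(a). Conversely, suppose $t'$ lies between $t^1$ and $t^2$ and $V(t')<\min\{V(t^1),V(t^2)\}$. Then (ii) makes both numbers $\nabla V(t')^\top(t^i-t')$ positive, which is impossible.

(ii)$\Rightarrow$(iii). Let $s=s(w)$, $y=y(w)$ and $z:=p(s')/y$. By \eqref{opt}, $p(s')^\top(s'/z)=y^\top s'\le1$. Hence $U(z)\ge U(s')\ge U(s)$. Since $z/s=p(s')/w$, Lemma \ref{basic}(a) gives
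\[
(p(s)/w)^\top p(s')\ge1=(p(s)/w)^\top w .
\]

(iii)$\Rightarrow$(ii). Write $p':=p(s')$, and suppose that $U(z)<U(s')$ and $p'^\top(s'/z)\le1$. After scaling $z$ up slightly, both inequalities are strict. Lemma \ref{basic}(a) then shows that $p(z)\ne p'$. Let $K$ be the segment joining $z$ and $s'$. By \eqref{opt}, $s(w)=z$ for all $w\in W$ near $p'$. The function $\chi(w):=(p(z)/w)^\top p'$ equals $1$ at $w=p'$. Its gradient there is $-p(z)/p'$, which is not a multiple of $e$. So $\chi(w)<1$ for some $w\in W$ near $p'$, and the cut at this $w$ discards $p'$.
\end{proof}

\begin{proposition}\label{Etwo}
Every $U\in\cE(0,2)$ satisfies the conditions of Theorem \ref{char}.
\end{proposition}
\begin{proof}
Let $u\in\mathcal U(0,2)$. The function $\tilde u(\tau):=u(1/\tau)$ is decreasing. It is convex because $\tilde u''(\tau)=x^3(2u'(x)+xu''(x))\ge0$, where $x=1/\tau$. For nonzero $r\ge0$, the function $h(t):=1/\sum_j(r_j/t_j)$ is a multiple of a weighted harmonic mean, so it is concave. Hence $u(r^\top(1/t))=\tilde u(h(t))$ is convex, and so is any sum of such terms.
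\end{proof}

Taking $s'=s^*$ in (iii) and using Lemma \ref{basic}(b) proves sufficiency in Theorem \ref{main}(a). Above $2$, the natural cut fails even for power utilities.

\begin{example}\label{ex}\upshape
Fix $\rho>2$, let $u'(t)=t^{-\rho}$, and let $\eta>0$ be small. Put
\[
w^*=\Bigl(\eta,\tfrac{1-\eta}2,\tfrac{1-\eta}2\Bigr),\qquad
s=\Bigl(10\eta,\tfrac32,\tfrac12\Bigr),\qquad
y=\tfrac15\bigl(1,\,3-6\eta,\,1-2\eta\bigr).
\]
Let $U(z)=\sum_jw_j^*u(z_j)$ and $K=\{z\ge0:y^\top z\le1,\ w^{*\top}z\le1\}$. We have $y^\top s=1$, $w^{*\top}s<1$ and $y^\top e<1$. So $s$ is the center of $w:=ys$, the maximizer is $e$, and $w^*$ is the only optimal weight vector. The natural cut at $w$ keeps $w^*$ if and only if $\sum_jw^*_js_j^{1-\rho}(w_j^*/w_j-1)\ge0$. As $\eta\to0$, the first term $-\eta(10\eta)^{1-\rho}/2$ tends to $-\infty$, while the other two stay bounded.
\end{example}

\subsection{The logarithmic cut}
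The logarithmic cut rests on a scalar inequality.

\begin{lemma}\label{scalar}
Let $\rho\ge0$ and $(\sqrt\rho-1)^2\le\kappa\le(\sqrt\rho+1)^2$. Then, for all $X,Y>0$,
\[
(\rho\ln X+\ln Y)(XY-1)\ge\kappa\,(X-1)(Y-1).
\]
\end{lemma}
\begin{proof}
Put $X=\exp(2d)$ and $Y=\exp(2z)$, and divide by $4\exp(d+z)$. The claim becomes
\begin{equation}\label{sinh}
(\rho d+z)\sinh(d+z)\ge\kappa\sinh d\,\sinh z .
\end{equation}
This is clear if $dz=0$. It is invariant under $(d,z)\mapsto(-d,-z)$, so we may assume $d>0$ and $z\ne0$. We use the identity $\sinh(d+z)=\sinh d\,\sinh z\,(\coth d+\coth z)$.

If $z>0$, then \eqref{sinh} follows from
\[
(\rho d+z)(\coth d+\coth z)\ge(\rho d+z)\Bigl(\frac1d+\frac1z\Bigr)\ge(\sqrt\rho+1)^2\ge\kappa .
\]
If $z=-\zeta<0$, we must show that $(\rho d-\zeta)(\coth d-\coth\zeta)\le\kappa$. Since $\sinh t\ge t$ for $t>0$,
\[
\coth d-\coth\zeta=\int_d^\zeta\frac{dt}{\sinh^2t}=\theta\Bigl(\frac1d-\frac1\zeta\Bigr)\qquad\text{for some }\theta\in[0,1].
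\]
Moreover,
\[
(\rho d-\zeta)\Bigl(\frac1d-\frac1\zeta\Bigr)=\rho+1-\frac{\rho d}\zeta-\frac\zeta d\le(\sqrt\rho-1)^2\le\kappa .
\]
As $\theta\kappa\le\kappa$, the proof is complete.
\end{proof}

\begin{theorem}\label{mono}
Let $U\in\cA(\alpha,\beta)$ with $\sqrt\beta-\sqrt\alpha\le2$. For every feasible set, the map
\[
F(w):=\ln y(w)-\ln\nabla U(s(w))
\]
is monotone: $(F(w)-F(w'))^\top(w-w')\ge0$ for all $w,w'\in W$.
\end{theorem}
\begin{proof}
Let $\kappa:=(\sqrt\alpha+1)^2$. For every $\rho\in[\alpha,\beta]$ we have $|\sqrt\rho-1|\le\sqrt\alpha+1\le\sqrt\rho+1$, so Lemma \ref{scalar} applies with this one value of $\kappa$.

Let $(s,y)$ and $(s',y')$ belong to $w$ and $w'$, and put $X:=s/s'$ and $Y:=y/y'$. By the mean value theorem for $\tau\mapsto\ln u_j'(\exp\tau)$, there are $\rho_j\in[\alpha,\beta]$ with $\ln u_j'(s_j)-\ln u_j'(s_j')=-\rho_j\ln X_j$. Hence
\begin{align*}
(F(w)-F(w'))^\top(w-w')&=\sum_jw_j'(\rho_j\ln X_j+\ln Y_j)(X_jY_j-1)\\
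&\ge\kappa\sum_jw_j'(X_j-1)(Y_j-1)\\
&=\kappa\,(2-y^\top s'-y'^\top s).
\end{align*}
The last expression is nonnegative by \eqref{opt}.
\end{proof}

The normal of the logarithmic cut at $w$ is $-F(w)$ plus a multiple of $e$. At the optimal weight vector $w^*=p(s^*)$, the vector $F(w^*)$ is a multiple of $e$. Theorem \ref{mono} therefore gives $F(w)^\top(w-w^*)\ge0$, so every logarithmic cut keeps $w^*$. This proves sufficiency in Theorem \ref{main}(b).

\section{No rule is safe beyond the thresholds}\label{imp}

We construct instances in which the DM asks for more of a block of coordinates, although the optimal weight vector gives that block less weight. A simplex yields the same observation with the opposite conclusion. A symmetry argument then excludes every cut.

\subsection{Misleading observations}

\begin{definition}
Let $U$ be a strictly concave utility function, and let $s^*>0$ satisfy $e^\top s^*=k$. Put $g^*:=\nabla U(s^*)$ and $w^*:=p(s^*)$. The pair $(U,s^*)$ is a \emph{trap} if:
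\begin{enumerate}
\item[(T1)] the entries of $\nabla U(e)$ take exactly two values, the larger on a block $I$ and the smaller on its complement $J$;
\item[(T2)] $\sum_{j\in I}w_j^*<|I|/k$, and $w^*$ is nonconstant on each of the two blocks that has more than one element;
\item[(T3)] no entry of $g^*$ equals $e^\top g^*/k$.
\end{enumerate}
The \emph{defect} of the trap is $\Delta:=g^{*\top}(s^*-e)$.
\end{definition}

\begin{lemma}\label{traps}
If $\beta>2$, then $\cE(\alpha,\beta)$ contains a trap with $\Delta>0$ and a trap with $\Delta=0$. If $\sqrt\beta-\sqrt\alpha>2$, the same holds for $\cA(\alpha,\beta)$.
\end{lemma}
\begin{proof}
In each case we give a continuous one-parameter family of traps along which $\Delta$ changes sign.

\emph{Expected utilities.} Let $k=2N+1$, with index set $\{0\}\cup J_1\cup J_2$ and $|J_1|=|J_2|=N$. Let $u'(t)=t^{-\beta}$. For $\mu\in[\frac14,\frac12]$, put $\lambda:=\mu5^{-\beta}$ and
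\[
U(s):=\sum_{j\in J_1}u(s_j)+\sum_{j\in J_2}\Bigl[\lambda u(s_j)+(1-\lambda)2^\beta u(s_0+s_j)\Bigr].
\]
This function is strictly concave. We list vectors by their values on $\{0\}$, $J_1$ and $J_2$. Then $\nabla U(e)=((1-\lambda)N,1,1)$, so (T1) holds with $I=\{0\}$ for large $N$. Take $s^*:=(\frac N2+1,\frac54,\frac14)$ and $\gamma:=(4/5)^\beta$. As $N\to\infty$, uniformly in $\mu$,
\begin{align*}
g^*&=\bigl(O(N^{1-\beta}),\ \gamma,\ \mu\gamma+o(1)\bigr),\\
g^*s^*&=\bigl(O(N^{2-\beta}),\ 5\gamma/4,\ \mu\gamma/4+o(1)\bigr),\\
\Delta/N&=\gamma(1-3\mu)/4+o(1).
\end{align*}
Fix a large $N$. Since $\beta>2$, the three values of $w^*$ are distinct and $w_0^*$ is the smallest, which gives (T2). The mean of $g^*$ is $(1+\mu)\gamma/2+o(1)$, which gives (T3). The defect is positive at $\mu=\frac14$ and negative at $\mu=\frac12$.

\emph{Additive utilities.} By increasing $\alpha$ slightly, we may assume $\alpha>0$. Since $\sqrt\alpha+1<\sqrt\beta-1$, there are positive integers $N_\alpha,N_\beta$ with
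\begin{equation}\label{counts}
\frac{(\sqrt\alpha+1)^2}{(\sqrt\beta-1)^2}<\frac{N_\alpha/\sqrt\alpha}{N_\beta/\sqrt\beta}<1 .
\end{equation}
Let each of $I$ and $J$ have $N_\alpha$ indices with $\rho_j:=\alpha$ and $N_\beta$ indices with $\rho_j:=\beta$. Put $\sigma_j:=1$ on $I$ and $\sigma_j:=-1$ on $J$. Let $d_\alpha:=1/(\alpha+\sqrt\alpha)$, let $d_\beta\ge1/(\beta-\sqrt\beta)$ be a parameter, and put $z_\rho:=1-\rho d_\rho$ for $\rho\in\{\alpha,\beta\}$. Then
\begin{equation}\label{dz}
z_\alpha>0>z_\beta,\qquad d_\alpha+z_\alpha=1/\sqrt\alpha,\qquad d_\beta+z_\beta\le-1/\sqrt\beta .
\end{equation}
Let $Q:=N_\alpha d_\alpha z_\alpha+N_\beta d_\beta z_\beta$. At the smallest value of $d_\beta$, \eqref{counts} gives
\[
Q=\frac{N_\alpha}{\sqrt\alpha(\sqrt\alpha+1)^2}-\frac{N_\beta}{\sqrt\beta(\sqrt\beta-1)^2}>0 .
\]
For large $d_\beta$ we have $Q<0$. Restrict $d_\beta$ to a compact interval at whose ends $Q$ has opposite signs.

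For small $\tau>0$, define $U=\sum_ju_j$ and $s^*$ by
\[
u_j'(t):=(1+\tau\sigma_j)t^{-\rho_j},\qquad s_j^*:=1+\tau\sigma_jd_{\rho_j}.
\]
Then $e^\top s^*=k$ and (T1) holds. Uniformly in $d_\beta$,
\begin{align*}
g_j^*&=1+\tau\sigma_jz_{\rho_j}+O(\tau^2),\\
g_j^*s_j^*&=1+\tau\sigma_j(d_{\rho_j}+z_{\rho_j})+O(\tau^2),\\
\Delta&=2\tau^2Q+O(\tau^3).
\end{align*}
Fix a small $\tau$. The mean of $g^*$ is $1+O(\tau^2)$, so (T3) follows from \eqref{dz}. By \eqref{counts} and \eqref{dz}, the numbers $d_{\rho_j}+z_{\rho_j}$ are nonconstant and have a negative sum on each block. This gives (T2). Finally, $\Delta$ has opposite signs at the two ends of the interval.
\end{proof}

\begin{lemma}\label{sym}
Let $w^*\in W$ satisfy \textup{(T2)}. Let $v\in W$ be constant on $I$ and on $J$, with $\sum_{j\in I}v_j>|I|/k$. Then every cut through $e/k$ discards either $v$ or $\pi w^*$ for some permutation $\pi$ preserving $I$ and $J$.
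\end{lemma}
\begin{proof}
Suppose the cut with normal $c$ keeps all these vectors. Let $c_I$ and $c_J$ be the means of $c$ on the two blocks. Keeping $v$ gives $c_I\ge c_J$. The nonnegative numbers $c^\top(\pi w^*-e/k)$ have average
\[
(c_I-c_J)\Bigl(\sum_{j\in I}w_j^*-|I|/k\Bigr)\le0,
\]
so they all vanish. Now compare two permutations that differ by a transposition. We get $(c_i-c_j)(w^*_{i'}-w^*_{j'})=0$ whenever $i\ne j$ and $i'\ne j'$ all lie in one block. By (T2), $c$ is constant on each block. The average above is zero, so also $c_I=c_J$. Thus $c\in\R e$, a contradiction.
\end{proof}

\subsection{Proof of necessity in Theorem \ref{main}}
Suppose that the relevant inequality fails, and fix a cut rule.

Given a trap $(U,s^*)$, consider the slack polytope $K_0:=\{s\ge0:e^\top s=k\}$, on which $s(w)=kw$. Let $U_0$ be the additive function with $U_0(e)=U(e)$ and $\nabla U_0(s)=\nabla U(e)s^{-\beta}$. The only optimal weight vector $v$ of $(K_0,U_0)$ is proportional to $\nabla U(e)^{1/\beta}$, so it satisfies the hypothesis of Lemma \ref{sym}. The observation at $e/k$ is
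\begin{equation}\label{obs}
(e/k,\ e,\ U(e),\ \nabla U(e)).
\end{equation}

\emph{The first cut.} Take a trap with $\Delta>0$. Multiply $s^*$ by a factor slightly smaller than $1$, and update $g^*$ and $w^*$. Then $e^\top s^*<k$, while (T2) and $\Delta>0$ persist. Let
\[
K_1:=\{s\ge0:e^\top s\le k,\ g^{*\top}s\le g^{*\top}s^*\}.
\]
Since $e\in K_1$, the observation at $e/k$ is \eqref{obs}. The unique maximizer of $U$ is $s^*$. Only the last inequality is active there, so $w^*$ is the only optimal weight vector. Permuting the coordinates of $(K_1,U)$ within the blocks leaves \eqref{obs} unchanged. By Lemma \ref{sym}, the cut discards the unique optimal weight vector of one of these instances or of $(K_0,U_0)$. This proves the last assertion of the theorem, and hence necessity for general feasible sets.

\emph{Slack polytopes.} Suppose that the rule is safe on slack polytopes, and take a trap with $\Delta=0$. The cut for \eqref{obs} must keep $v$. By Lemma \ref{sym}, after permuting the trap, it discards $w^*$. Put
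\[
y^*:=g^*/(g^{*\top}s^*),\qquad K_2:=\{s\ge0:e^\top s=k,\ y^{*\top}s=1\}.
\]
This slack polytope contains $e$ and $s^*$. The observation at $e/k$ is \eqref{obs}, and $s^*$ is the unique maximizer of $U$. By \eqref{opt}, the optimal weight vectors are the positive vectors on the line
\[
w^\lambda:=s^*\bigl((1-\lambda)y^*+\lambda e/k\bigr),\qquad\lambda\in\R .
\]
The cut at $e/k$ discards $w^\lambda$ for all $\lambda$ near $0$. We claim that, for small $\lambda\ne0$, the normal $c$ chosen at $w^\lambda$ satisfies
\begin{equation}\label{back}
c^\top(w^*-w^\lambda)>0 .
\end{equation}
Given the claim, the cuts at $w^\lambda$ and $w^{-\lambda}$ together discard every $w^\mu$ with $|\mu|>|\lambda|$. Three cuts then discard all the optimal weight vectors, a contradiction.

To prove \eqref{back}, write $w:=w^\lambda$, $y:=w/s^*$ and $q:=w^*/w$. By (T3) and $\Delta=0$, no entry of $y^*$ equals $1/k$. So $q_j\ne1$ for all $j$, and $q\to e$ as $\lambda\to0$. Fix $\rho\in(\alpha,\beta)$ and put $\bar v:=w+(w^*-w)/\rho$. Then $\ln q_j/\ln(\bar v_j/w_j)\to\rho$ as $\lambda\to0$. Hence, for each small $\lambda\ne0$, all $v'$ in some neighborhood of $\bar v$ in $W$ satisfy
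\[
\rho_j:=\frac{\ln q_j}{\ln(v'_j/w_j)}\in[\alpha,\beta]\qquad\forall j .
\]
For such $v'$, consider the slack polytope $\{s\ge0:y^\top s=1\}$. Take the additive utility with $u_j'(t)=g_j^*(t/s_j^*)^{-\rho_j}$ and with value $U(s^*)$ at $s^*$. This instance gives the same observation at $w$ as $(K_2,U)$. Its gradient at $v'/y$ is $g^*/q$, a multiple of $y$, so its only optimal weight vector is $v'$. By safety, the cut at $w$ keeps a whole neighborhood of $\bar v$. Therefore $c^\top(\bar v-w)>0$, which is \eqref{back}. \qed

\section{Algorithms}\label{alg}

Keeping one optimal weight vector does not yet bound the number of iterations. For that, we show that a whole simplex survives, with a relative volume that does not depend on $K$. We use Gr\"unbaum's theorem \cite{Grun}: a cut through the center of gravity of a convex body keeps at most the fraction $1-1/\exp(1)<\exp(-1/2.2)$ of its volume. In this section $0<\epsilon<1$, and $U$ need not have a maximizer on $K_{++}$.

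\subsection{Convergence with natural cuts}\mbox{}

\smallskip\noindent\textbf{Natural-cut Algorithm:}
\begin{itemize}
\item Step 1: Set $t=0$, $W_0=W$ and $T=\lceil2.2(k-1)\ln(1/\epsilon)\rceil$.
\item Step 2: Let $w^t$ be the center of gravity of $W_t$. Compute $s^t=s(w^t)$ and obtain $p^t=p(s^t)$ from the DM.
\item Step 3: If $(1-\epsilon)p^t\le w^t$, return $s^t$ and \textbf{stop}.
\item Step 4: Set $c^t=p^t/w^t$ and $W_{t+1}=\{v\in W_t:(c^t)^\top(v-w^t)\ge0\}$. Increase $t$ by one.
\item Step 5: If $t<T$, go to Step 2. Otherwise return the point that the DM likes best among $s^0,\dots,s^{T-1}$.
\end{itemize}

\begin{theorem}\label{convN}
If $U(1/t)$ is quasi-convex in $t$, and in particular if $U\in\cE(0,2)$, the algorithm returns an $\epsilon$-optimal point for every feasible set.
\end{theorem}
\begin{proof}
Step 3 is justified by Lemma \ref{basic}(c). Suppose Step 5 returns a point that is not $\epsilon$-optimal. Then there is $s'\in K_{++}$ such that $\hat s:=(1-\epsilon)s'$ satisfies $U(\hat s)>U(s^t)$ for all $t<T$. Let $v\in W$ satisfy $v\ge(1-\epsilon)p(\hat s)$, fix $t$, and put $z:=v/y(w^t)$. Then
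\[
p(\hat s)^\top(\hat s/z)\le y(w^t)^\top s'\le1 .
\]
Theorem \ref{char}(ii) gives $U(z)\ge U(\hat s)>U(s^t)$. By Lemma \ref{basic}(a), $(c^t)^\top v=(p^t)^\top(z/s^t)>1$, so $v$ is kept. Thus $W_T$ contains $(1-\epsilon)p(\hat s)+\epsilon W$, whose relative volume in $W$ is $\epsilon^{k-1}$. But the relative volume of $W_T$ is less than $\exp(-T/2.2)\le\epsilon^{k-1}$.
\end{proof}

\subsection{Convergence with logarithmic cuts}
Logarithmic normals are unbounded, so we stay away from the boundary of $W$ and raise negligible elasticities. We also add a small regularizing term. Put
\[
B:=\max\{1,\beta\},\quad\delta:=\frac\epsilon{4k},\quad L:=\ln\frac1\delta,\quad\eta:=\frac\epsilon{8L},\quad M:=(2B+1)L,
\]
and $D:=\{w\in W:w\ge\delta e\}$.

\smallskip\noindent\textbf{Logarithmic-cut Algorithm:}
\begin{itemize}
\item Step 1: Set $t=0$ and $W_0=D$.
\item Step 2: Perform Steps 2 and 3 of the previous algorithm.
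\item Step 3: If $t=0$, set $\xi_j=\max\{0,\,-M-\ln(p_j^0/\max_ip_i^0)\}$ for all $j$.
\item Step 4: Cut $W_t$ at $w^t$ with the normal $c^t=\ln p^t+\xi-(1+\eta)\ln w^t$ to get $W_{t+1}$. Increase $t$ by one and go to Step 2.
\end{itemize}

\begin{lemma}\label{stab}
For every feasible set and all $w,w'\in D$,
\[
\|\ln s(w)-\ln s(w')\|_\infty\le\min\bigl\{L,\ \|w-w'\|_1^{1/2}/\delta\bigr\}.
\]
\end{lemma}
\begin{proof}
Let $X:=s(w)/s(w')$. By \eqref{opt}, $w'^\top X\le1$ and $w^\top(1/X)\le1$, so $\delta\le X_j\le1/\delta$. Since $(\ln x)^2\le x+1/x-2$, we also have
\[
\delta(\ln X_i)^2\le\sum_jw_j'(X_j+1/X_j-2)\le(w'-w)^\top(1/X)\le\|w-w'\|_1/\delta .\qedhere
\]
\end{proof}

\begin{theorem}\label{convL}
Let $U\in\cA(\alpha,\beta)$ with $\sqrt\beta-\sqrt\alpha\le2$. For every feasible set, the algorithm stops with an $\epsilon$-optimal point after $O(k\ln(kB/\epsilon))$ iterations. The implied constant is absolute.
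\end{theorem}
\begin{proof}
Let $\phi(w):=\ln\bigl(s(w)\nabla U(s(w))\bigr)$, and scale $U$ so that $\max_j\phi_j(w^0)=0$. The function $\ln(tu_j'(t))$ is $B$-Lipschitz in $\ln t$. So Lemma \ref{stab} gives
\begin{equation}\label{phi}
\|\phi(w)-\phi(w')\|_\infty\le B\min\bigl\{L,\ \|w-w'\|_1^{1/2}/\delta\bigr\}\qquad\text{on }D .
\end{equation}
Define
\[
G(w):=(1+\eta)\ln w-\phi(w)-\xi=F(w)+\eta\ln w-\xi .
\]
Then $c^t+G(w^t)\in\R e$. The entries of $\phi(w^0)+\xi$ lie in $[-M,0]$, so $\|G\|_\infty\le2L+M+BL\le6BL$ on $D$.

Since $G$ is continuous on the compact convex set $D$, there is $\bar w\in D$ with $G(\bar w)^\top(v-\bar w)\ge0$ for all $v\in D$ \cite{HS}. Put $\nu:=\min_jG_j(\bar w)$. Then $G_j(\bar w)=\nu$ for all $j$ in $S:=\{j:\bar w_j>\delta\}$. Let $r:=(\epsilon\delta/(24B))^2$, and consider an iterate $w$.

\emph{Case 1: $\|w-\bar w\|_1\le r$.} We show that the algorithm stops. By \eqref{phi},
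\[
\|G(w)-G(\bar w)\|_\infty\le2r/\delta+B\sqrt r/\delta\le\epsilon/8 .
\]
Write $\phi:=\phi(w)$. We have $\exp(\phi_j+\xi_j)=w_j^{1+\eta}\exp(-G_j(w))$ and $\exp(-\epsilon/8)\le w_j^\eta\le1$. Also, $\sum_{j\in S}w_j\ge1-k\delta-r\ge1-3\epsilon/8$. Therefore
\begin{gather*}
\exp\phi_j\le w_j\exp(-\nu+\epsilon/8)\qquad\forall j,\\
\sum_j\exp(\phi_j+\xi_j)\ge(1-3\epsilon/8)\exp(-\nu-\epsilon/4).
\end{gather*}
Let $Z:=\sum_j\exp\phi_j$. By \eqref{phi}, $Z\ge\exp(-BL)$. If $\xi_j>0$, then $\exp(\phi_j+\xi_j)\le\exp(-M+BL)\le\delta Z$. Hence $\sum_j\exp(\phi_j+\xi_j)\le(1+\epsilon/4)Z$. Combining these bounds,
\[
\frac{w_j}{p_j(s(w))}=\frac{w_jZ}{\exp\phi_j}\ge\frac{(1-3\epsilon/8)\exp(-3\epsilon/8)}{1+\epsilon/4}\ge1-\epsilon .
\]
This is the stopping test.

\emph{Case 2: $\|w-\bar w\|_1>r$.} By the choice of $\bar w$, Theorem \ref{mono} and Pinsker's inequality,
\[
G(w)^\top(w-\bar w)\ge\eta(\ln w-\ln\bar w)^\top(w-\bar w)\ge\eta r^2 .
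\]
In particular, the normal is not a multiple of $e$. Let $\theta:=\eta r^2/(12BL)$. For every $v\in(1-\theta)\bar w+\theta D$ we get $G(w)^\top(w-v)\ge\eta r^2-12\theta BL=0$. So the cut keeps this simplex, whose relative volume in $D$ is $\theta^{k-1}$.

By Gr\"unbaum's theorem, at most $2.2(k-1)\ln(1/\theta)=O(k\ln(kB/\epsilon))$ cuts are made. The output is $\epsilon$-optimal by Lemma \ref{basic}(c).
\end{proof}

\subsection{A matching lower bound}
The linear utility $e^\top s$ belongs to both classes when $\alpha=0$. We show that it is already hard, by encoding an arbitrary smooth convex function in the centers of a feasible set. Let $H(v):=v^\top\ln v$. The construction reverses the entropy splitting of \cite{CKLMS}. Its key inequality is a form of the co-coercivity of relatively smooth functions \cite{DEH}.

\begin{lemma}\label{encode}
Let $\psi:\R^k\to\R$ be convex, with a $1$-Lipschitz gradient in the Euclidean norm. There is a feasible set $K$ such that $s(w)$ is given by a fixed formula in $w$, $\psi(w)$ and $\nabla\psi(w)$, and
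\[
\ln e^\top s(w)\ge-\psi(w)\quad\forall w\in W,\qquad\quad
\ln e^\top z\le-\psi(z/e^\top z)\quad\forall z\in K_{++}.
\]
\end{lemma}
\begin{proof}
Define $\tilde y$ and $\tilde s$ on $W$ by
\[
\ln\tilde y(w):=\nabla\psi(w)+\bigl(\psi(w)-w^\top\nabla\psi(w)\bigr)e,\qquad\tilde s(w):=w/\tilde y(w).
\]
Since $\nabla^2H\succeq I$ on $W$, both $\psi$ and $H-\psi$ are convex on $W$. Their tangent inequalities at $w$ read
\begin{equation}\label{tang}
v^\top\ln\tilde y(w)\le\psi(v),\qquad v^\top\ln\tilde s(w)\le H(v)-\psi(v)\qquad\forall v\in W,
\end{equation}
with equality at $v=w$. For $z>0$ we have
\begin{equation}\label{gibbs}
\ln e^\top z=\max_{v\in W}\bigl(v^\top\ln z-H(v)\bigr),\qquad\text{attained at }v=z/e^\top z .
\end{equation}
Apply \eqref{gibbs} to $z=\tilde y(w)\tilde s(w')$ and use \eqref{tang}. This gives $\tilde y(w)^\top\tilde s(w')\le1$ for all $w,w'\in W$. So the closed convex hull $K$ of $\tilde s(W)$ is bounded, and $s(w)=\tilde s(w)$ by \eqref{opt}.

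The first inequality of the lemma follows by taking $v=w$ in \eqref{gibbs}. For the second, put $v=z/e^\top z$. Then $\ln e^\top z=v^\top\ln z-H(v)\le v^\top\ln s(v)-H(v)=-\psi(v)$.
\end{proof}

\begin{theorem}\label{lower}
Consider a deterministic algorithm that accesses $K$ only through the map $w\mapsto s(w)$ and returns an $\epsilon$-optimal point for $U(s)=e^\top s$ on every feasible set. If $R\ge1$ is an integer and $\epsilon\le2^{-10R}/(72k^6)$, then it computes at least $(k-1)R$ centers on some feasible set. In particular, $\Omega(k\ln(1/\epsilon))$ centers are needed when $\epsilon\le(2k)^{-12}$.
\end{theorem}
\begin{proof}
Suppose that the algorithm always uses fewer centers. Put $n:=k-1$, and use the coordinates $x_j=w_j-1/k$, $j\le n$, on $W$. Every $x$ with $\|x\|_\infty<h:=k^{-2}$ represents a point of $W$.

By Lemma \ref{encode}, we can simulate the algorithm with one evaluation of $(\psi,\nabla\psi)$ for each center. If it returns $z$, we make one more evaluation, at $z/e^\top z$. This uses at most $nR$ evaluations. Lemma \ref{resist} in the appendix gives a function $\psi$ and a point $a\in W$ with
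\[
\psi(z/e^\top z)-\psi(a)>\Bigl(\frac{32^{-R}}{6nk^2}\Bigr)^2\ge2\epsilon\ge-\ln(1-\epsilon).
\]
By Lemma \ref{encode}, $e^\top z<(1-\epsilon)e^\top s(a)$. So $z$ is not $\epsilon$-optimal.
\end{proof}

\section{Conclusion}\label{con}

For expected utilities of linear payoffs, the natural cut of \cite{KMT} is safe on every range of risk aversion on which any rule is safe. For additive utilities, taking logarithms extends the range from $\beta\le2$ to $\beta\le(\sqrt\alpha+2)^2$, and no rule extends it further. Within these ranges, the search can run on $k$ driving factors alone, and the size and conditioning of the underlying linear program do not affect the number of questions.

The negative results have two limits. They concern rules that do not see the constraints, so they do not apply to the second cut of \cite{KMT}. They also let $k$ depend on $\alpha$ and $\beta$, and we have not determined the thresholds for a fixed $k$. Our complexity bounds count centers and questions, and they leave out the cost of computing centers of gravity.

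\appendix
\section{A resisting oracle for smooth convex functions}

The following bound is of a classical type. The proof combines the resisting oracle of \cite{NY} with local smoothing as in \cite{GN}. We include it to fix the constants.

\begin{lemma}\label{resist}
Let $n,R\ge1$ be integers, let $h>0$, and put $\Gamma:=32^{-R}h/(6n)$. Consider a deterministic method that evaluates a function and its gradient at no more than $nR$ points of $\R^n$. There are a convex function $\psi$ with $1$-Lipschitz gradient and a point $a$ with $\|a\|_\infty<h$ such that $\psi(x)-\psi(a)>\Gamma^2$ at every point $x$ that the method queries on $\psi$.
\end{lemma}
\begin{proof}
Pad the method to $nR$ queries, and divide them into $R$ stages of $n$ queries. Put $a^0:=0$, $h_r:=4^{-r}h$ and $\sigma_r:=8^{-r}$.

Let $x$ be query $j$ of stage $r$. Among the coordinates not yet used in this stage, choose $i$ maximizing $|x_i-a_i^{r-1}|$. Set $a_i^r:=a_i^{r-1}\pm h_r$, with the sign for which $|x_i-a_i^r|=|x_i-a_i^{r-1}|+h_r$. Introduce the convex piece
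\[
\ell_{r,j}(z):=\sigma_r\Bigl(|z_i-a_i^r|-\frac{h_r}3-\frac{jh_r}{3n}\Bigr).
\]
Let $f_{r,j}$ be the maximum of the pieces introduced so far. Answer the query with the value and gradient of $\mathcal Mf_{r,j}$, where
\[
(\mathcal Mf)(x):=\min_z\bigl\{\Gamma f(z)+\tfrac12\|z-x\|_2^2\bigr\}.
\]
At the end, put $f:=f_{R,n}$, $\psi:=\mathcal Mf$ and $a:=a^R$. The Moreau envelope $\psi$ is convex and has a $1$-Lipschitz gradient. For $r'\ge r$ we have $\|a^{r'}-a^r\|_\infty<h_r/3$. Hence $\|a\|_\infty<h$ and $f(a)\le0$.

We check that the answers agree with $\psi$. For the query $x$ above, $d:=\|x-a^r\|_\infty$ is at least $h_r$. It is attained on one of the first $j$ coordinates used in stage $r$. So
\[
f_{r,j}(x)\ge\sigma_r(d-2h_r/3)\ge\sigma_rd/3\ge2\Gamma .
\]
At $x$, a later piece of stage $r$ is at most $\ell_{r,j}(x)-\sigma_rh_r/(3n)$. A piece of a later stage is at most $(\sigma_r/8)(d+h_r/3)\le\sigma_rd/6$. So every later piece is at most $f_{r,j}(x)-\Gamma$ at $x$. All the pieces are $\frac18$-Lipschitz, and therefore $f=f_{r,j}$ within Euclidean distance $\Gamma$ of $x$. The minimizers defining the two envelopes lie within $\Gamma/8$ of their argument, so $\psi=\mathcal Mf_{r,j}$ near $x$.

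Finally, $\Gamma f-\Gamma^2/128\le\psi\le\Gamma f$. Hence $\psi(x)-\psi(a)\ge2\Gamma^2-\Gamma^2/128>\Gamma^2$.
\end{proof}

\end{document}
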